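\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\widehat W}
\newcommand{\ft}{\widetilde f}
\newcommand{\cV}{\mathcal V}

\title{\LARGE \bf One-Pass Deterministic Learning without Stored Data:\\
A Doubling Law for Narrow Gaussian RBF Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what a Gaussian radial-basis-function (RBF) network retains after gradient adaptation along a trajectory that is traversed only once. The RBFs are assumed to be narrow, with centers that are dense relative to their width. Along an arc that bends slowly and does not return to itself, every law that moves the weights in the direction of the current regressor is shown to store \emph{twice} the output it produced on the way. The error is small away from the ends whenever that output is bounded and slowly varying. Starting from zero weights, such a law cannot both compensate an uncertainty and retain it, but the defect is removed by halving the weights. For a stabilizable plant with matched Lipschitz uncertainty and noise-free state measurements, the classical deterministic-learning identifier, with high gain and no leakage, then yields exponential regulation and convergent weights. Half of the limiting network approximates the uncertainty along the transient, away from its two ends, with an error of the order of the RBF width. No stored data, recurrence, or excitation condition is needed. Two further results concern other gains. On any fixed $C^1$ trajectory with nonzero speed, each visit with effective gain $g$ multiplies the model error by $(1-g)/(1+g)$ in the narrow-width limit. On an idealized straight passage, the best passive linear time-invariant law has error $\exp(-\Theta(1/\beta))$ for functions of small normalized bandwidth $\beta$.
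\end{abstract}

\section{Introduction}
A radial-basis-function (RBF) network in an adaptive controller has two tasks. It should cancel the uncertainty at the current state \cite{Sanner1992}, and it should leave behind a model of the uncertainty that it has met. Classical deterministic learning (CDL) accomplishes the second task for recurrent motion. Recurrence makes the locally active RBFs persistently exciting, and a gradient law then gives an accurate model along the orbit \cite{WangHill2006,WangHill2007}. The speed and accuracy of this process have been bounded in terms of the excitation level \cite{YuanWang2011}.

A regulation transient is not recurrent, and the established remedy is to add memory. Concurrent and composite learning reuse recorded data under a finite-excitation condition \cite{Chowdhary2010,PanYu2016}. Yuan, Zhou, and Fu \cite{EDL} recently combined this idea with RBF localization. Their extended deterministic learning (EDL) stores a $q\times q$ information matrix for $q$ neurons and assumes that its locally active block is positive definite. In their example, the law without memory regulates the plant but leaves a poor model. Fei, Li, and Li call such behavior passive knowledge forgetting and counter it by recursive least squares with stored samples \cite{Fei2022}.

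Less is known about what the gradient law itself leaves behind. Its discrete counterpart, the Kaczmarz iteration, has been studied for stationary sequences of regressors \cite{Kwapien2001} and as a model of forgetting \cite{Evron2022}. Li and Hiratani \cite{LiHiratani2026} express online kernel regression through the triangular part of the Gram matrix and interpret the outcome as a shift of the targets. The same triangular structure is the starting point here. To our knowledge, however, the function left in a localized network by one nonrecurrent passage has not been identified.

This paper shows that, for narrow Gaussian RBFs on a dense lattice, this function is twice the online output. The reason is a symmetry. When the state passes a point, the output there is made up of the updates applied while the state approached. The updates applied while it departs contribute the same amount again. The difficulty is to prove this without any regularity of the update signal, which may be large and oscillatory in a feedback loop. We do so by treating the map from updates to outputs as a renewal equation. The resulting \emph{doubling law} (Theorem~1) holds on slowly bending, nonreturning arcs, with an explicit error that involves only the output, the arc, and the lattice.

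The knowledge that appears to be forgotten is therefore still in the weights. Theorem~2 shows that the CDL identifier, with high gain and no leakage, regulates a noise-free plant with matched Lipschitz uncertainty. Its \emph{halved} weights model the uncertainty along that single transient, away from the two ends. Theorem~3 gives the narrow-width limit at finite effective gain on any fixed $C^1$ trajectory with nonzero speed, recurrent or not. It singles out one gain that learns in a single visit without halving. Theorem~4 identifies one-pass learning on an idealized straight passage with broadband impedance matching \cite{Fano1950}. It determines the best accuracy of passive linear time-invariant laws up to a constant in the exponent.

Section~II describes the network, the learning laws, and the problem. Section~III states and proves the results. Section~IV illustrates them in closed form, and Section~V concludes.

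\section{Preliminaries and Problem Statement}
\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The symbol $D$ denotes a Jacobian, $*$ denotes convolution on $\R$, and $B^\dagger=(B^TB)^{-1}B^T$. Positive constants $C$ and $c$ may change from line to line, and their dependence is specified in each result. We use
\[
 \kappa(s)=e^{-s^2/2},\qquad \kappa_0=\int_0^\infty\kappa(s)\,ds=\sqrt{\pi/2}.
\]

\subsection{Classical Deterministic Learning}
Let $\Omega\subset\R^n$ be compact and convex, and let $0<h\le\eta\le1$. The centers $c_1,\ldots,c_q$ are the points of $h\mathbb Z^n$ within distance $1$ of $\Omega$. The regressor $S(x)\in\R^q$ has entries
\[
 S_j(x)=\Big(\frac{h}{\kappa_0\eta}\Big)^{n/2}\exp\big(-\|x-c_j\|^2/\eta^2\big).
\]
The prefactor only rescales the weights and the adaptation gain. By the parallelogram identity,
\begin{equation}
 k(x,z):=S(x)^TS(z)=\kappa\Big(\frac{\|x-z\|}{\eta}\Big)\,\vartheta\Big(\frac{x+z}{2}\Big),
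 \qquad \vartheta(y)=\|S(y)\|^2 .
 \label{eq:kernel}
\end{equation}
The effect of the lattice is measured by the \emph{ripple}
\[
 \theta=\sup_\Omega\big(|\vartheta-1|+\eta\|\nabla\vartheta\|+\eta^2\|\nabla^2\vartheta\|\big).
\]
If all lattice points were centers, Poisson summation would give
$\vartheta(y)=\sum_{j\in\mathbb Z^n}e^{-\pi^2\eta^2\|j\|^2/(2h^2)}e^{2\pi i j^Ty/h}$.
The omitted points are farther than $1$ from $\Omega$. Hence
\begin{equation}
 \theta\le C\big(e^{-4\eta^2/h^2}+e^{-1/\eta^2}\big),
 \label{eq:ripple}
\end{equation}
with $C$ depending only on $n$. In particular, $h=\eta/\sqrt{1+\log(1/\eta)}$ gives $\theta=O(\eta^4)$.

As in \cite{EDL}, the plant is
\begin{equation}
 \dot x=Ax+B[u+f(x)],\qquad x\in\R^n,\quad u\in\R^m,\quad x(0)=x_0,
 \label{eq:plant}
\end{equation}
where $A$ and $B$ are known, $B$ has full column rank, $f$ is unknown, and $x$ is measured exactly. For this plant, the CDL identifier \cite{WangHill2007} without leakage reads
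\begin{equation}
\begin{aligned}
 \dot{\widehat x}&=Ax+B[u+\W^TS(x)]+\alpha(x-\widehat x), &\widehat x(0)&=x_0,\\
 \dot{\W}&=\gamma S(x)\xi^T,\qquad \xi=B^\dagger(x-\widehat x), &\W(0)&=0,
\end{aligned}
\label{eq:cdl}
\end{equation}
with gains $\alpha,\gamma>0$. Whatever the input,
\begin{equation}
 \dot\xi=-\alpha\xi+\ft,\qquad \ft(t):=f(x(t))-\W(t)^TS(x(t)).
 \label{eq:xi}
\end{equation}

More generally, a learning law is of \emph{gradient type} if
\begin{equation}
 \dot{\W}=S(x)v^T
 \label{eq:grad}
\end{equation}
for some locally integrable signal $v(t)\in\R^m$. Nothing is assumed about how $v$ is generated. The class contains laws driven by tracking, prediction, or filtered errors, with any scalar gain schedule, normalization, or dead zone. It does not contain the memory term of EDL.

\subsection{Problem Statement}
We distinguish the \emph{online output} $\W(t)^TS(x(t))$ from the \emph{retained model} $\W(T)^TS(x(t))$, where $T$ is a later time at which the weights are read. The first problem is to determine the retained model from the online output for all laws \eqref{eq:grad}.

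The second problem is to regulate \eqref{eq:plant} and learn $f$ along the resulting transient using only \eqref{eq:cdl}. For this problem we assume the following.

\emph{(A1)} A gain $K$ is given for which $A_K=A+BK$ is Hurwitz.

\emph{(A2)} On $\Omega$, the function $f$ is bounded by $L\ge1$ and is $L$-Lipschitz.

\emph{(A3)} The initial state $x_0$ is nonzero. The origin and the nominal transient $e^{A_Kt}x_0$, $t\ge0$, lie in the interior of $\Omega$.

\section{Main Results}
We begin with a straight path and no ripple, with lengths measured in units of $\eta$. In the following lemma, $w$ is the accumulated update signal, $b$ is the online output, and $r_0$ is the retained model.

\textbf{Lemma 1:}
There are absolute constants $C,\mu>0$ and a function $H:\R\to\R$ with
\begin{equation}
 |H(\sigma)|\le Ce^{-\mu|\sigma|},\qquad \int_\R H(\sigma)\,d\sigma=2,
 \label{eq:H}
\end{equation}
such that the following holds. Let $w:\R\to\R^m$ be absolutely continuous, zero on $(-\infty,0]$, and constant on $[\ell,\infty)$. Set
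\[
 b(s)=\int_{-\infty}^s\kappa(s-s')\,dw(s'),\qquad
 r_0(s)=\int_\R\kappa(s-s')\,dw(s'),\qquad
 N=\sup_{|s-s'|\le1}\|w(s)-w(s')\|.
\]
Then $r_0=H*b$ and $N\le C\sup_{[0,\ell]}\|b\|$.

\emph{Proof:}
Let $p(s)=s\kappa(s)$ for $s>0$ and $p(s)=0$ otherwise. This is a probability density with mean $\kappa_0$. Integration by parts gives
\begin{equation}
 b=w-p*w,\qquad r_0(s)-b(s)=\int_0^\infty p(\tau)\,[w(s+\tau)-w(s)]\,d\tau .
 \label{eq:renewal}
\end{equation}
The first identity is a renewal equation. Its solution is $w=b+U*b$, where $U=\sum_{j\ge1}p^{*j}$ is continuous and vanishes on $(-\infty,0]$.

We need the renewal theorem with an exponential remainder (cf.\ \cite{Stone1965}), which can be verified directly here. The Laplace transform $\widehat p$ is entire. Since $p(0)=0$, two integrations by parts give $\widehat p(\lambda)=O(|\lambda|^{-2})$ on $\operatorname{Re}\lambda\ge-1$. Also, $|\widehat p(\lambda)|<1$ when $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$, and $\widehat p\,'(0)=-\kappa_0$. Thus, for some $\mu\in(0,1)$, the only pole of $\widehat U=\widehat p/(1-\widehat p)$ in $\operatorname{Re}\lambda\ge-\mu$ is a simple pole at $0$ with residue $1/\kappa_0$. Moving the inversion contour to $\operatorname{Re}\lambda=-\mu$ yields
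\[
 U(s)=1/\kappa_0+U_1(s),\qquad |U_1(s)|\le Ce^{-\mu s},\qquad s\ge0 .
\]
Consequently,
\[
 w(s)=b(s)+\frac1{\kappa_0}\int_0^sb(s')\,ds'+\int_0^sU_1(s-s')b(s')\,ds',\qquad s\ge0 .
\]
Since $w$ varies only on $[0,\ell]$, this proves the bound on $N$.

Substituting $w=b+U*b$ into the second identity in \eqref{eq:renewal} gives $r_0=H*b$ with
\[
 H(\sigma)=p(-\sigma)+\int_0^\infty p(\tau)\,[U(\sigma+\tau)-U(\sigma)]\,d\tau .
\]
For $\sigma\ge0$, the bracket is $O(e^{-\mu\sigma})$. For $\sigma<0$, it is bounded and vanishes unless $\tau>|\sigma|$. This gives the decay of $H$. Finally, the bracket has $L^1(d\sigma)$ norm $O(1+\tau)$ and integral $\tau/\kappa_0$. Therefore $\int H=1+\kappa_0^{-1}\int\tau p(\tau)\,d\tau=2$. \hfill$\square$

Now consider a $C^1$ trajectory segment in $\Omega$ with nonzero speed. Let $X(s)$, $0\le s\le\ell$, be its parametrization by arc length, and regard $\W$ as a function of $s$. For a bounded function $\phi$ on $[0,\ell]$, define its variation near $s$ at the scale of the RBFs by
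\[
 [\phi]_s=\sup_{s'\in[0,\ell]}\frac{\|\phi(s')-\phi(s)\|}{1+|s'-s|/\eta}.
\]
This seminorm is at most $2\sup\|\phi\|$, and at most $\eta$ times the Lipschitz constant of $\phi$. The triangle inequality gives
\begin{equation}
 [\phi]_{s'}\le2\,(1+|s'-s|/\eta)\,[\phi]_s .
 \label{eq:shift}
\end{equation}

\textbf{Definition 1 (passage):}
The segment is a \emph{$(\chi,\delta_0)$-passage} if $\|X(s)-X(s')\|\ge\chi|s-s'|$ and $[X']_s\le\delta_0$ for all $s,s'\in[0,\ell]$.

Every injective $C^2$ segment with nonzero speed satisfies the first condition for some $\chi>0$. It satisfies the second once $\eta$ times its largest curvature is at most $\delta_0$.

The changes in the online output and in the retained model caused by the passage are
\[
 a(s)=[\W(s)-\W(0)]^TS(X(s)),\qquad r(z)=[\W(\ell)-\W(0)]^TS(z).
\]
Put $\bar a=\sup_{[0,\ell]}\|a\|$.

\textbf{Theorem 1 (doubling law):}
For every $\chi\in(0,1]$ there are $\delta_0,C>0$, depending only on $\chi$, with the following property. If $\theta\le\delta_0$, then along every $(\chi,\delta_0)$-passage and for every gradient-type law,
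\begin{equation}
 \|r(X(s))-2a(s)\|\le C[a]_s+C\bar a\Big([X']_s+\theta+\frac{\eta}{\eta+\min\{s,\ell-s\}}\Big),\qquad s\in[0,\ell],
 \label{eq:double}
\end{equation}
and
\begin{equation}
 \|r(z)\|+\eta\|Dr(z)\|\le C\bar a,\qquad z\in\Omega .
 \label{eq:gradbound}
\end{equation}

\emph{Proof:}
Rescale lengths so that $\eta=1$, and take $\delta_0\le1$. Let $w(s)$ be the time integral of $v$ from the start of the passage to the point $X(s)$. Extend $w$ as in Lemma~1, and define $b$, $r_0$, and $N<\infty$ accordingly. By \eqref{eq:grad},
\[
 a(s)=\int_0^sk(X(s),X(s'))\,dw(s'),\qquad r(z)=\int_0^\ell k(z,X(s'))\,dw(s').
\]

\emph{Step 1: integration against $dw$.}
Let $I\subset[0,\ell]$ be an interval and let $s\in\R$. Suppose that a scalar $C^1$ function satisfies $|\phi(s')|+|\phi'(s')|\le\eps e^{-c(s'-s)^2}$ on $I$. Integrate by parts against $w(s')-w(s)$, whose norm is at most $N(1+|s'-s|)$. This gives
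\begin{equation}
 \Big\|\int_I\phi\,dw\Big\|\le C\eps N .
 \label{eq:ibp}
\end{equation}
In particular, $\|b\|\le CN$ on $\R$.

\emph{Step 2: comparison with a straight path.}
Fix $s$, and put $\tau=s'-s$ and $d=X(s')-X(s)$. Then
\[
 \|X'(s')-X'(s)\|\le[X']_s(1+|\tau|),\qquad \|d-\tau X'(s)\|\le[X']_s|\tau|(1+|\tau|).
\]
It follows that
\[
 0\le|\tau|-\|d\|\le[X']_s|\tau|(1+|\tau|),\qquad |d^TX'(s')-\tau|\le2[X']_s|\tau|(1+|\tau|).
\]
Moreover, $\|d\|\ge\chi|\tau|$ and $\partial_{s'}\kappa(\|d\|)=-d^TX'(s')\,\kappa(\|d\|)$. By \eqref{eq:kernel}, the difference $\phi(s')=k(X(s),X(s'))-\kappa(\tau)$ therefore satisfies
\[
 |\phi(s')|+|\phi'(s')|\le C([X']_s+\theta)\,e^{-\chi^2\tau^2/4}.
\]
Applying \eqref{eq:ibp} on $[0,s]$ and on $[0,\ell]$ gives
\begin{equation}
 \|a(s)-b(s)\|+\|r(X(s))-r_0(s)\|\le CN([X']_s+\theta).
 \label{eq:compare}
\end{equation}
Lemma~1 now yields $N\le C\bar a+C\delta_0N$. We fix $\delta_0$ so small that the last term can be absorbed. Then $N\le C\bar a$.

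\emph{Step 3: proof of \eqref{eq:double}.}
By Lemma~1,
\[
 r_0(s)-2b(s)=\int_\R H(\sigma)\,[b(s-\sigma)-b(s)]\,d\sigma .
\]
If $s-\sigma\in[0,\ell]$, then \eqref{eq:compare} and \eqref{eq:shift} bound the bracket by
\[
 C(1+|\sigma|)\big\{[a]_s+\bar a([X']_s+\theta)\big\}.
\]
Otherwise $|\sigma|\ge\min\{s,\ell-s\}$, and the bracket is at most $C\bar a$. Integrating with \eqref{eq:H} and using \eqref{eq:compare} once more proves \eqref{eq:double}.

\emph{Step 4: proof of \eqref{eq:gradbound}.}
Let $X(s)$ be a point of the passage nearest to $z$. Then
\[
 \|z-X(s')\|\ge\tfrac12\|X(s)-X(s')\|\ge\tfrac\chi2|s-s'|.
\]
By \eqref{eq:kernel}, $k(z,x)$ and its derivatives of order at most two are bounded by $Ce^{-\|z-x\|^2/4}$. Apply \eqref{eq:ibp} to $k(z,X(s'))$ and to its directional derivatives in $z$. \hfill$\square$

\textbf{Corollary 1 (compensation versus retention):}
In Theorem~1, let $\W(0)=0$ and let $f$ be $L$-Lipschitz. Suppose that $\|a(s)-f(X(s))\|\le\eps$ on $[s_0,\ell]$. Then, for $s\in[s_0,\ell]$,
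\[
 \|\W(\ell)^TS(X(s))-2f(X(s))\|\le C(\eps+L\eta)+C\bar a\Big([X']_s+\theta+\frac{\eta}{\eta+\min\{s-s_0,\ell-s\}}\Big).
\]

\emph{Proof:}
Considering $s'\ge s_0$ and $s'<s_0$ separately gives $[a]_s\le L\eta+2\eps+2\bar a\eta/(\eta+s-s_0)$. Insert this into \eqref{eq:double}. \hfill$\square$

When the right-hand side is small, the retained model is as far from $f$ as the zero model, and half of it is accurate. To use this for regulation, we place the network in the loop:
\begin{equation}
 u=Kx-\W^TS(x),\qquad \alpha=2\omega,\qquad \gamma=\omega^2 .
 \label{eq:controller}
\end{equation}
The scaling of the gains is the usual one for high-gain observers \cite{KhalilPraly2014}. The trajectory now depends on the weights, so the passage conditions must be proved together with stability.

\textbf{Theorem 2 (learning from one regulation transient):}
Assume (A1)--(A3), and consider \eqref{eq:plant}, \eqref{eq:cdl}, and \eqref{eq:controller} with $\omega>0$. There are $C,c>0$, depending only on $A,B,K,\Omega,x_0$, and $L$, such that the following holds whenever
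\[
 \delta:=\eta+\theta+\frac1{\omega\eta}\le c .
\]
(i) The solution exists for all $t\ge0$, the state remains in $\Omega$, and
\[
 \|x(t)\|\le Ce^{-ct},\qquad \|x(t)-e^{A_Kt}x_0\|\le C\delta .
\]
(ii) The weights converge exponentially to a limit $\W_\infty$, and $\W_\infty^TS(0)=f(0)$.

\noindent(iii) For every $t$ with $x(t)\ne x_0$,
\begin{equation}
 \Big\|\tfrac12\W_\infty^TS(x(t))-f(x(t))\Big\|\le C\Big(\delta+\frac{\eta}{\|x(t)-x_0\|}+\frac{\eta}{\|x(t)\|}\Big).
 \label{eq:learn}
\end{equation}

\emph{Proof:}
Define the scaled slope of the network by
\[
 G(t)=\eta\sup_{z\in\Omega}\|\W(t)^TDS(z)\|,\qquad G(0)=0 .
\]
Let $\Lambda\ge1$ be a constant to be chosen. Let $[0,T^*)$ be the maximal interval on which the solution exists, $x$ lies in the interior of $\Omega$, and $G<\Lambda$. Put $\eps=(L+\Lambda)/(\omega\eta)$.

In Steps 1--3 we work on $[0,T^*)$. The constants $C,c$ in the estimates there do not depend on $\Lambda$, although the required smallness of $\delta$ may. Note that $\eps\le(L+\Lambda)\delta$ and $\omega\ge\delta^{-2}$.

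\emph{Step 1: the fast subsystem.}
Let $y=\omega\xi$, so that $v=\omega y$. Almost everywhere,
\[
 \dot y=\omega(-2y+\ft),\qquad \dot{\ft}=-\omega\vartheta(x)y+\varphi,\qquad
 \varphi=\tfrac{d}{dt}f(x)-\W^TDS(x)\dot x ,
\]
and $\|\varphi\|\le(L+G)\|\dot x\|/\eta$. The matrix
$\left[\begin{smallmatrix}-2&1\\-1&0\end{smallmatrix}\right]$
has the double eigenvalue $-1$, and $|\vartheta-1|\le\theta$. Hence, for small $\theta$, a fixed quadratic norm $V$ of $(y,\ft)$ satisfies
\begin{equation}
 \dot V\le-\tfrac\omega2V+C(L+G)\|\dot x\|/\eta,\qquad V(0)\le C .
 \label{eq:fast}
\end{equation}

Since $\dot x=A_Kx+B\ft$, we have $\|\dot x\|\le C(\|x\|+V)$. The ratio $\rho=V/\|x\|$ therefore obeys
\[
 \dot\rho\le-\tfrac\omega2\rho+C(\eps\omega+\rho)(1+\rho),\qquad \rho(0)\le C .
\]
While $\rho\le\rho(0)+1$, we have $\|\dot x\|\le C\|x\|$, so $x$ cannot vanish, and $\dot\rho\le-\omega\rho/4+C\eps\omega$. For small $\eps$, the bound $\rho(0)+1$ is thus never reached, and $\rho\le\rho(0)e^{-\omega t/4}+C\eps$. Because $e^{-\omega\eta/4}\le4\eps$,
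\begin{equation}
 V+\|\dot x\|\le C\|x\|\quad(t\ge0),\qquad V\le C\eps\|x\|\quad(t\ge\eta).
 \label{eq:ratio}
\end{equation}

\emph{Step 2: geometry of the transient.}
On $[0,\eta]$, the path has length at most $C\eta$. For $t\ge\eta$, \eqref{eq:ratio} gives $\|\dot x-A_Kx\|\le C\eps\|x\|$. A quadratic Lyapunov function for $A_K$ and variation of constants then give, for $t\ge\eta$ and $\tau\ge0$,
\begin{equation}
 \|x(t+\tau)\|\le Ce^{-c\tau}\|x(t)\|,\qquad
 \|x(t+\tau)-e^{A_K\tau}x(t)\|\le C\eps\min\{\tau,1\}\|x(t)\| .
 \label{eq:slow}
\end{equation}
Thus $\|x(t)-e^{A_Kt}x_0\|\le C(\eps+\eta)$. By (A3), $x$ stays in a compact subset of the interior of $\Omega$.

The path length on $[t,t+\tau]$ is at most $C\min\{\tau,1\}\|x(t)\|$. The matrix $(e^{A_K\tau}-I)/\min\{\tau,1\}$ is invertible for $\tau>0$. It tends to the invertible matrices $A_K$ and $-I$ as $\tau\to0$ and $\tau\to\infty$, so its inverse is uniformly bounded. By \eqref{eq:slow},
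\[
 \|x(t+\tau)-x(t)\|\ge c\min\{\tau,1\}\|x(t)\|,\qquad t\ge\eta .
\]
Hence the path after time $\eta$ satisfies the first condition of Definition~1, with $\chi$ independent of $\Lambda$. Let $\delta_0$ be the corresponding constant of Theorem~1.

For $t\ge\eta$, the speed is nonzero and the unit tangent is $A_Kx/\|A_Kx\|+O(\eps)$. The values of $A_Kx/\|A_Kx\|$ at two points $x,x'$ differ by at most $C\|x-x'\|/\|x\|$. Therefore
\begin{equation}
 [X']_s\le C\big(\eps+\eta/\|X(s)\|\big).
 \label{eq:tangent}
\end{equation}
Fix $R$ with $C/R\le\delta_0/2$, and let $t_R$ be the first time at which $\|x\|=R\eta$. Set $t_R=T^*$ if there is no such time. For small $\delta$, the level $R\eta$ is not reached on $[0,\eta]$, and every segment between times $\eta$ and $t_R$ is a $(\chi,\delta_0)$-passage. After $t_R$, the path has length at most $CR\eta$. The number $R$ is independent of $\Lambda$ and is absorbed into $C$ below.

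\emph{Step 3: a bound on the slope.}
For $t\ge t_1$, let $J(t_1,t)=\int_{t_1}^t\|v\|$, and let $\ell(t_1,t)$ be the path length. By \eqref{eq:kernel} and by integration of \eqref{eq:fast},
\[
 G(t)\le G(t_1)+CJ(t_1,t),\qquad
 J(t_1,t)\le CV(t_1)+\frac C\eta\int_{t_1}^t(L+G)\|\dot x\| .
\]
Gronwall's inequality gives
\begin{equation}
 G(t)+J(t_1,t)\le C\big(L+G(t_1)+V(t_1)\big)\,e^{C\ell(t_1,t)/\eta}.
 \label{eq:short}
\end{equation}
We use \eqref{eq:short} on the two short ends of the path and Theorem~1 in between.

On $[0,\eta]$, \eqref{eq:short} gives $G(t)+J(0,t)\le C$. This part of the path lies within $C\eta$ of $x_0$. Hence $r_1(z)=\W(\eta)^TS(z)$ satisfies
\begin{equation}
 \|r_1(z)\|\le Ce^{-c\|z-x_0\|^2/\eta^2}.
 \label{eq:r1}
\end{equation}
On a passage that starts at time $\eta$ and ends by time $t_R$, we have
\begin{equation}
 a=f(x)-\ft-r_1(x),
 \label{eq:a}
\end{equation}
so $\bar a\le C$. Then \eqref{eq:gradbound} gives $G\le C$ up to time $t_R$. After $t_R$, \eqref{eq:short} with $t_1=t_R$ gives $G(t)+J(t_R,t)\le C$.

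Thus $G\le C_1$ on $[0,T^*)$, with $C_1$ independent of $\Lambda$. Choose $\Lambda=C_1+1$. The signals $x$, $\ft$, $\widehat x$, and $\dot{\W}$ are bounded, so there is no finite escape time. It follows that $T^*=\infty$, $t_R<\infty$, and $\eps\le C\delta$. Statement (i) now follows from Step~2. By \eqref{eq:ratio}, $v$ and $\ft$ decay exponentially, which proves (ii).

\emph{Step 4: the retained model.}
Write $\W_\infty^TS=r_1+r_2+r_3$, where the three terms collect the updates on $[0,\eta]$, $[\eta,t_R]$, and $[t_R,\infty)$. Since $J(t_R,\infty)\le C$ and the last part lies within $C\eta$ of the origin,
\begin{equation}
 \|r_3(z)\|\le Ce^{-c\|z\|^2/\eta^2}.
 \label{eq:r3}
\end{equation}
Also $\|r_2\|\le C$ by \eqref{eq:gradbound}. If $t\notin[\eta,t_R]$, the left-hand side of \eqref{eq:learn} is at most $C$ and the parenthesis on the right is at least $c$. So \eqref{eq:learn} holds for those times.

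For $t\in[\eta,t_R]$, write $x(t)=X(s)$ on the passage over $[\eta,t_R]$, whose length is $\ell$. Then
\[
 \|x(t)-x_0\|\le C(\eta+s),\qquad \|x(t)\|\le C(\eta+\ell-s).
\]
By \eqref{eq:r1} and Definition~1, $\|r_1(X(s'))\|\le C/(1+s'/\eta)$. Since $(1+s'/\eta)(1+|s-s'|/\eta)\ge1+s/\eta$, we obtain $[r_1\circ X]_s\le C\eta/(\eta+s)$. Hence \eqref{eq:a} and \eqref{eq:ratio} give
\[
 [a]_s+\|a(s)-f(X(s))\|\le C\delta+C\eta/(\eta+s).
\]
Insert these bounds and \eqref{eq:tangent} into \eqref{eq:double}. This bounds $\|r_2(x(t))-2f(x(t))\|$ by the right-hand side of \eqref{eq:learn}. Adding \eqref{eq:r1} and \eqref{eq:r3} proves (iii). \hfill$\square$

The next result treats finite effective gains. It concerns identification, in which the input does not depend on the network. The trajectory may cross or retrace itself.

\textbf{Theorem 3 (one factor per visit):}
Let $f$ be continuous, and let $x\in C^1([0,T];\Omega)$ be a fixed trajectory of \eqref{eq:plant} with $\dot x\ne0$ on $[0,T]$. Run \eqref{eq:cdl} with $\gamma$ constant in time and $\alpha$ possibly time varying. Suppose that the effective gain
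\[
 g(t)=\frac{\kappa_0\gamma\eta}{\alpha(t)\|\dot x(t)\|}
\]
is a fixed positive continuous function, while $\eta\to0$, $\theta\to0$, and $\gamma\eta\to\infty$. Then, in $L^2(0,T)$,
\begin{equation}
 f(x(t))-\W(T)^TS(x(t))\ \longrightarrow\ f(x(t))\prod_{t':\,x(t')=x(t)}\frac{1-g(t')}{1+g(t')},
 \label{eq:product}
\end{equation}
where the product has finitely many factors. In particular, if $g\equiv1$, the retained model converges to $f(x(t))$ in $L^2(0,T)$.

\emph{Proof:}
Put $\psi=\gamma\eta\xi$ and $Z=\kappa_0/(g\|\dot x\|)$, and define
\[
 \cV_\eta\phi(t)=\frac1\eta\int_0^tk(x(t),x(t'))\phi(t')\,dt' .
\]
The online output is $\cV_\eta\psi$, and the retained model is $(\cV_\eta+\cV_\eta^*)\psi$. Equation \eqref{eq:xi} becomes
\[
 \mathcal L_\eta\psi:=(\gamma\eta)^{-1}\dot\psi+Z\psi+\cV_\eta\psi=f\circ x,\qquad \psi(0)=0 .
\]
The Gram operator $\cV_\eta+\cV_\eta^*$ is positive semidefinite. Taking the inner product with $\phi$ therefore gives
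\begin{equation}
 \|\mathcal L_\eta\phi\|_{L^2}\ge(\min Z)\|\phi\|_{L^2}\qquad\text{for }\phi\in C^1,\ \phi(0)=0 .
 \label{eq:coercive}
\end{equation}

\emph{Step 1: the limit operators.}
Split $[0,T]$ into finitely many intervals, on each of which $\|x(t)-x(t')\|\ge c|t-t'|$. Then the number of visits to any point is bounded, and $\eta^{-1}\int_0^Tk(z,x(t'))\,dt'\le C$ for $z\in\Omega$. By Schur's test, the operators $\cV_\eta$ are uniformly bounded on $L^2$.

Let $\phi$ be continuous, and exclude the finitely many $t$ with $x(t)\in\{x(0),x(T)\}$. Near each visit $t_j$ to $x(t)$, substitute $t'=t_j+\eta\sigma$. Dominated convergence gives
\begin{align*}
 \cV_\eta\phi(t)&\to\cV_0\phi(t):=\frac{\kappa_0\phi(t)}{\|\dot x(t)\|}+\sum_{t_j<t}\frac{2\kappa_0\phi(t_j)}{\|\dot x(t_j)\|},\\
 (\cV_\eta+\cV_\eta^*)\phi(t)&\to\mathcal G_0\phi(t):=\sum_j\frac{2\kappa_0\phi(t_j)}{\|\dot x(t_j)\|}.
\end{align*}
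The convergence is bounded and hence holds in $L^2$. The correspondence between visit times in two of the intervals is bi-Lipschitz on its domain. It therefore preserves null sets, and the two formulas define bounded operators on $L^2$. By density, both limits hold strongly on $L^2$.

\emph{Step 2: convergence of $\psi$.}
As a strong limit, $\cV_0$ satisfies $\langle\cV_0\phi,\phi\rangle\ge0$. By the Lax--Milgram theorem, $(Z+\cV_0)\psi_0=f\circ x$ has a solution $\psi_0\in L^2$. For $\phi\in C^1$ with $\phi(0)=0$, \eqref{eq:coercive} gives
\[
 \limsup\|\psi-\phi\|_{L^2}\le(\min Z)^{-1}\|(Z+\cV_0)(\psi_0-\phi)\|_{L^2}.
\]
Letting $\phi\to\psi_0$ shows that $\psi\to\psi_0$. The retained model thus converges to $\mathcal G_0\psi_0$.

\emph{Step 3: the product.}
For almost every $t$, the equation for $\psi_0$ holds at all visits $t_1<t_2<\cdots$ to $z=x(t)$. Let $R_j=\sum_{i\le j}2\kappa_0\psi_0(t_i)/\|\dot x(t_i)\|$, with $R_0=0$. The equation at $t_j$ reads
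\[
 \tfrac12\big(1+1/g(t_j)\big)(R_j-R_{j-1})=f(z)-R_{j-1}.
\]
Equivalently, $f(z)-R_j=\frac{1-g(t_j)}{1+g(t_j)}\,(f(z)-R_{j-1})$. The last $R_j$ equals $\mathcal G_0\psi_0(t)$, which proves \eqref{eq:product}. \hfill$\square$

The factor in \eqref{eq:product} has the form of a reflection coefficient, with $g=1$ as the matched case. The analogy becomes exact in the following idealization. An infinite straight line is traversed at constant speed, the ripple is zero, and lengths are measured in units of $\eta$. The update per unit length is obtained from $\ft$ by a filter $1/Z(\lambda)$. We call the law \emph{passive} if $Z$ is a nonzero real rational function with $\operatorname{Re}Z\ge0$ for $\operatorname{Re}\lambda>0$. The identifier \eqref{eq:cdl} is passive, since its $Z$ is affine with positive coefficients.

The transfer function from updates to online output is $\kappa_+(\lambda)=\int_0^\infty\kappa(s)e^{-\lambda s}ds$. At spatial frequency $\nu$, the response from updates to retained model is $\kappa_+(i\nu)+\kappa_+(-i\nu)=2\kappa_0e^{-\nu^2/2}$. The frequency response from $f$ to the retained model is therefore
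\begin{equation}
 R_Z(\nu)=\frac{2\kappa_0e^{-\nu^2/2}}{Z(i\nu)+\kappa_+(i\nu)},\qquad
 1-R_Z(\nu)=\frac{Z(i\nu)-\kappa_+(-i\nu)}{Z(i\nu)+\kappa_+(i\nu)} .
 \label{eq:reflection}
\end{equation}
The second expression is the reflection coefficient between a source impedance $Z$ and a load $\kappa_+$. This leads to a limit of Bode--Fano type \cite{Fano1950}. We allow any rescaling $\varrho>0$ of the final weights, which includes halving.

\textbf{Theorem 4 (limit of passive one-pass learning):}
In this idealization, there are absolute constants $C,c>0$ such that, for all sufficiently small $\beta>0$,
\[
 e^{-C/\beta}\le\inf_{Z\ \mathrm{passive},\ \varrho>0}\ \sup_{|\nu|\le\beta}|1-\varrho R_Z(\nu)|\le e^{-c/\beta}.
\]
The upper bound is achieved with $\varrho=1$ by a filter of order $O(1/\beta)$ that satisfies $\operatorname{Re}Z\ge\kappa_0/2$ on $\operatorname{Re}\lambda\ge0$.

\emph{Proof:}
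\emph{Step 1: the lower bound.}
Suppose that the supremum equals $\eps<1/2$, with $\beta\le1$. The function $\kappa_+$ is bounded in the right half-plane and has positive real part on the axis, hence also inside. Thus $Y=2\kappa_0\varrho/(Z+\kappa_+)$ has no poles in $\operatorname{Re}\lambda\ge0$, and $\operatorname{Re}Y\ge0$ there. Define
\[
 \Phi(\lambda)=\frac{Y(\lambda)-e^{-\lambda^2/2}}{Y(\lambda)+1}.
\]
On the half-disk $\{\operatorname{Re}\lambda\ge0,\ |\lambda|\le4\}$, we have $|\Phi|\le1+e^8$. On the segment $[-i\beta,i\beta]$, we have $|\Phi|\le2\eps$, because $\varrho R_Z(\nu)=e^{-\nu^2/2}Y(i\nu)$.

At the interior point $\lambda_0=\sqrt{2\pi}\,e^{i\pi/4}$, we have $e^{-\lambda_0^2/2}=-1$. Hence $\Phi(\lambda_0)=1$ for every law. The harmonic measure of the segment at $\lambda_0$ is at least $c\beta$. The two-constants theorem \cite{Ransford1995} bounds $\log|\Phi(\lambda_0)|$ by the harmonic-measure average of the logarithms of the two boundary bounds. It gives $1\le(2\eps)^{c\beta}(1+e^8)$, as required.

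\emph{Step 2: the upper bound.}
Let $E(z)=\kappa_+(-z)-\kappa_0$, which is entire and vanishes at $0$. For a small constant $\rho>0$, put
\[
 M=\lfloor\rho/(3\beta)\rfloor,\qquad F(\lambda)=\Big(\frac{\lambda}{\lambda+3\beta}\Big)^M .
\]
Then $|F|\le1$ on $\operatorname{Re}\lambda\ge0$, and $|F|\le3^{-M}$ on $[-i\beta,i\beta]$. For $|z|\ge\rho$, we have $|1/F(z)|\le(1+3\beta/\rho)^M\le3$. Following Hermite's interpolation formula, set
\[
 Z(\lambda)=\kappa_0+\frac1{2\pi i}\oint E(z)\,\frac{1-F(\lambda)/F(z)}{z-\lambda}\,dz .
\]
The integrand is singular only at $z=0$, so any circle about the origin may be used. The function $Z$ is real rational of degree at most $M$, and its only possible pole is $-3\beta$.

For $\operatorname{Re}\lambda\ge0$, choose the radius to be $\rho$ or $3\rho$ so that $|z-\lambda|\ge\rho$. Since $|E(z)|\le C\rho$ on the circle, $|Z(\lambda)-\kappa_0|\le C\rho$. Fix $\rho$ so that this is at most $\kappa_0/2$.

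For $\lambda\in[-i\beta,i\beta]$ and $\beta\le\rho/2$, Cauchy's formula gives
\[
 Z(\lambda)-\kappa_+(-\lambda)=-\frac{F(\lambda)}{2\pi i}\oint_{|z|=\rho}\frac{E(z)\,dz}{F(z)(z-\lambda)}=O(3^{-M}).
\]
The denominator in \eqref{eq:reflection} has real part at least $\kappa_0/2$, and the upper bound follows. \hfill$\square$

\textbf{Remark 1:}
Theorem~4 quantifies the benefit of stored data. In the same idealization, least squares over the whole record with regularization $\sigma>0$ has response $2\kappa_0e^{-\nu^2/2}/(\sigma+2\kappa_0e^{-\nu^2/2})$. This tends to $1$ on every bounded band as $\sigma\to0$. Passive time-invariant gradient laws have an error floor, but it is exponentially small in $1/\beta$.

\textbf{Remark 2:}
If the law has leakage, $\dot{\W}=S(x)v^T-\sigma\W$, then $e^{\sigma t}\W$ obeys a gradient-type law, and Theorem~1 applies to it. Halving recovers $f$ only when the online output is close to $f$. It is not claimed for the comparison law of \cite{EDL}, which is driven by $x^TPB$. The coarse lattice used there, with $\eta/h=0.56$, also lies outside the present assumptions.

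\textbf{Remark 3:}
The scheme of Theorem~2 integrates only $\widehat x$ and $\W$. It uses $\W$ for control and reports $\W/2$ as the learned model. The guarantee concerns the function along the trajectory, and convergence to ideal weights is not asserted. Since $G\le C$, the error at a point of $\Omega$ at distance $d$ from $x(t)$ exceeds the bound \eqref{eq:learn} by at most $Cd/\eta$. The price of dispensing with memory is a narrow network and a gain $\omega$ that is large compared with $1/\eta$. Measurement noise is not analyzed.

\section{Illustrative Example}
The following statements are analytical and involve no simulation. Consider the plant of \cite{EDL},
\[
 \dot x_1=x_2,\qquad \dot x_2=u+\frac{0.3}{1+x_1^2}+0.12\sin x_1+0.04x_2^2,\qquad x_0=[2.15\ \ {-1.10}]^T,
\]
with $K=[-2.2\ \ {-3.8105}]$. Let $\Omega$ be a box whose interior contains the origin and the nominal transient, so that (A1)--(A3) hold. Take $h=\eta/\sqrt{1+\log(1/\eta)}$ and $\omega=\eta^{-2}$. Then $\delta=O(\eta)$ by \eqref{eq:ripple}. For each fixed $t>0$ and small $\eta$, Theorem~2 gives
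\[
 \W_\infty^TS(x(t))=2f(x(t))+O(\eta),\qquad \W_\infty^TS(0)=0.3 .
\]
The final network is exact at the operating point, which the state never passes, and doubled along the path that led there.

The order $\eta$ cannot be improved by better compensation. On a straight passage without ripple, let $f(X(s))=s$ and take
\[
 dw=\Big(\frac{s}{\kappa_0\eta}+\frac1{\kappa_0^2}\Big)ds .
\]
Away from the ends, and up to exponentially small terms, direct integration gives $a(s)=s$ and $r(X(s))=2s+2\eta/\kappa_0$. The compensation is exact, while the halved model is displaced by $\sqrt{2/\pi}\,\eta\approx0.80\,\eta$.

Finally, let a simple closed orbit be traversed at constant speed with constant gains, in the limit of Theorem~3. With $g=9$, the retained models after one, two, and three laps are $1.8f$, $0.36f$, and $1.512f$. The relative error first falls below $1\%$ after $21$ laps. With the smaller gain $g=1$, one lap suffices.

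\section{Conclusion}
This paper has identified what gradient adaptation stores in a narrow, densely centered Gaussian RBF network. After a slowly bending, nonreturning passage, the retained model is twice the online output, up to an explicit error. For noise-free plants with matched Lipschitz uncertainty, the high-gain CDL identifier therefore learns along a single regulation transient, away from its ends, once its weights are halved. It needs no stored data and no excitation condition. At finite effective gain on a fixed trajectory, each visit multiplies the limiting model error by a reflection coefficient. On an idealized straight passage, passive time-invariant laws obey a matching limit whose exponential order is attained. Measurement noise and coarse lattices remain to be treated.

\end{document}
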